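# Individually Fair Clustering on the Line Without Contiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is individually fair in the sense of Kleindessner, Awasthi and Morgenstern if no data point has a smaller average distance to another cluster than to the rest of its own. On the real line, a fair clustering that best matches prescribed cluster sizes can be found in polynomial time, provided that the clusters are required to be contiguous. We ask what happens without this requirement. On the negative side, deciding whether $n$ points on the line have a fair clustering into $k$ equally large clusters is strongly NP-complete, and it cannot be done in time $2^{o(\sqrt n)}$ under the Exponential Time Hypothesis. On the positive side, we optimize over all fair clusterings in time $2^{O(\sqrt n\log n)}$. We also characterize the ways in which fair clusters can interleave, and we show that the largest possible number of mutually overlapping clusters is of order $\sqrt n$.

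## 1 Introduction

When the data points being clustered are people, each of them may expect to be placed in the cluster that suits them best. Kleindessner et al. (2020) formalize this expectation in terms of average distances and call it individual fairness. In general metric spaces, it is NP-hard to decide whether a fair clustering exists. The real line is their tractable case. There a fair $k$-clustering always exists, and a dynamic program (DP) finds one whose cluster sizes are closest to given targets.

That DP searches only among clusterings with contiguous clusters. Fairness does not imply contiguity, as the same authors show by an example, and many applications do not need it. Think of a school that uses a placement test to form study groups for rooms of fixed capacity. The group sizes matter, and no student should fit better into another group, but the score ranges of two groups may well overlap.

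What do the remaining fair clusterings look like, and is the line still easy once they are admitted? To our knowledge, only isolated examples of such clusterings were known. Our results are as follows:

- **The line becomes hard.** Deciding whether a fair clustering with equal cluster sizes exists is strongly NP-complete. Under the Exponential Time Hypothesis (ETH), there is no $2^{o(\sqrt n)}$ algorithm.
- **We characterize the interleaving patterns.** A pattern can be fair if and only if the clusters end in the order in which they begin.
- **Contiguity can be costly.** Fair clusters may meet the targets exactly while every contiguous fair clustering misses a target by almost $(1-1/k)n$.
- **The hardness bound is nearly tight.** At most $2\sqrt n+2$ fair clusters can overlap at a point. This leads to an algorithm that optimizes over all fair $k$-clusterings in time $n^{O(\min\{k,\sqrt n\})}$.

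## 2 Fairness Notion

Let $\mathcal D=\{x_1<\dots<x_n\}\subseteq\mathbb R$ consist of $n\ge2$ distinct points, and write $[k]=\{1,\dots,k\}$. For a non-empty finite set or multiset $C$, let

$$T_C(x)=\sum_{y\in C}|x-y|,\qquad U_C(x)=T_C(x)/|C|.$$

**Definition 1 (Individually fair clustering; Kleindessner et al., 2020).** A partition of $\mathcal D$ into $k$ non-empty clusters is *fair* if, for all clusters $C\ne C'$ and all $x\in C$,

$$U_C(x)\le\Big(1-\frac1{|C|}\Big)U_{C'}(x).\tag{1}$$

For $|C|\ge 2$, this says that the average distance from $x$ to $C\setminus\{x\}$ is at most its average distance to $C'$. For $|C|=1$, it always holds.

We write $a(C)$, $b(C)$ and $m(C)$ for the minimum, maximum and mean of $C$. The *span* of $C$ is $[a(C),b(C)]$, and its length is $\ell(C)$. We use the following elementary facts throughout:

- $U_C$ is 1-Lipschitz, and $U_C\ge\ell(C)/|C|$ everywhere.
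- $U_C\le\ell(C)$ on the span of $C$.
- $U_C(x)=|x-m(C)|$ for $x\le a(C)$ and for $x\ge b(C)$.

Even when fair clusters overlap, they have an unambiguous order from left to right:

**Lemma 1 (Fair clusters are not nested).** For two clusters $C\neq C'$ of a fair clustering, the statements $a(C)<a(C')$, $m(C)<m(C')$ and $b(C)<b(C')$ are equivalent.

*Proof.* If $x=a(C)<a(C')$, then (1) gives $m(C)-x<m(C')-x$. Symmetrically, $b(C)<b(C')$ implies $m(C)<m(C')$. Exchanging $C$ and $C'$ gives the converses. ∎

We therefore number clusters by increasing mean. Given target sizes $t_1,\dots,t_k$ with sum $n$ and $p\in[1,\infty]$, we study the problem

$$\min_{(C_1,\dots,C_k)\text{ fair}}\ \big\|(|C_1|-t_1,\dots,|C_k|-t_k)\big\|_p.\tag{2}$$

The clusters are *contiguous* if their spans are pairwise disjoint. Under this additional constraint, Kleindessner et al. (2020) solve (2) in time $O(n^3k)$.

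### 2.1 Related Work and Concepts

**Fair Clusterings on the Line.** Definition 1 was studied earlier as a game of group formation by Milchtaich and Winter (2002). They prove that a contiguous equilibrium exists and note that non-contiguous ones can occur. Further examples appear in Kleindessner et al. (2020, Figure 2) and de la Haye et al. (2026). The latter also consider fixed group sizes, but under stability against swaps, which every contiguous clustering satisfies. Ahmadi et al. (2022) find a contiguous fair clustering in time $O(kn)$.

**General Metrics.** Ahmadi et al. (2022) renamed the notion individual preference stability. Approximately stable clusterings are computed by Aamand et al. (2023) and by Mosenzon and Vakilian (2024). The hardness proof of Kleindessner et al. (2020) and Ahmadi et al. (2022) needs no size constraint, but it designs the distance matrix entry by entry, which is impossible on the line.

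**Borrowed Ideas.** The function $U_C$ is a one-dimensional potential, and our basic construction replaces arcs of a potential by chords, as in Chacon and Walsh (1976). The proof of Theorem 2 follows the idea that non-nested intervals can be given a common length (Roberts, 1969). Allocating edges of weights 1 and 2 to their endpoints is a familiar source of hardness (Ebenlendr et al., 2008). Recovering a clustering from guessed estimates of average distances goes back to Balcan et al. (2008), who assume a margin. Here the factor $1-1/|C|$ in (1) supplies one.

## 3 NP-Hardness

We use ETH in the following form, which is equivalent to the usual one by Impagliazzo et al. (2001): 3-SAT with $h$ clauses cannot be solved in time $2^{o(h)}$.

**Theorem 1 (Hardness on the line).** Given $n$ distinct integers and a divisor $k$ of $n$, it is NP-complete to decide whether there is a fair $k$-clustering whose clusters all have size $n/k$. This holds even if the integers are bounded by a polynomial in $n$. Under ETH, the problem cannot be solved in time $2^{o(\sqrt n)}$.

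In particular, unless $\mathrm P=\mathrm{NP}$, the optimum of (2) cannot be approximated within any multiplicative factor in polynomial time.

The proof is in Appendix B and uses a construction from Appendix A. We represent each vertex of a graph by a cluster made of three large piles of points. Lemma 1 forces the left and the right piles to appear in the same order, but the middle piles can be arranged in any order. This freedom lets us place a small pile for every edge at a position where only its two endpoints compete for it. The size constraint then encodes a formula. Only $O(k)$ points per cluster are needed, which gives the exponent $\sqrt n$.

## 4 Structure of Non-contiguous Clusterings

The *pattern* of a clustering is obtained by reading the cluster labels of $x_1,\dots,x_n$ and contracting each run of equal labels to one letter. Lemma 1 turns out to be the only restriction on patterns. The proofs for this section are in Appendix C.

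**Theorem 2 (Characterization of fair patterns).** A word without equal adjacent letters is the pattern of a fair clustering of some data set on the line if and only if the first occurrences of its letters come in the same order as their last occurrences. In that case, the clusters can be chosen equally large.

For example, $1212$ and $12321323$ are fair patterns, while $121$ and $12121$ are not. Interleaving can change the optimum of (2) drastically:

**Proposition 1 (Price of contiguity).** Let $\mu_1,\dots,\mu_k$ be positive integers and $\varepsilon>0$. There is a data set that has a fair $k$-clustering with sizes proportional to $\mu_1,\dots,\mu_k$, while in every contiguous fair $k$-clustering all sizes are within $\varepsilon n$ of $n/k$.

Take $\mu_1$ large and all other $\mu_i=1$. For the corresponding targets and $p=\infty$, the optimum of (2) is $0$, and the contiguous optimum is at least $(1-1/k-2\varepsilon)n$.

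Heavy overlap does require large clusters. The *depth* of a clustering is the largest number of spans that have a point in common.

**Theorem 3 (Depth of fair clusterings).** Let $C_1,\dots,C_d$ be clusters of a fair clustering, ordered by mean, whose spans have a point in common. Then

$$\sum_{i=2}^{d-1}\frac1{|C_i|}\le4.$$

Hence the depth is at most $2\sqrt n+2$, and at most $4s+2$ if no cluster has more than $s$ points. For infinitely many $n$, there are fair clusterings of depth $\Omega(\sqrt n)$.

## 5 Optimizing over All Fair Clusterings

We now turn the depth bound into an algorithm. For a clustering and a point $x\in\mathcal D$, let $\mathcal A(x)$ be the family of clusters whose spans contain $x$. These clusters may contain all $n$ points. The next lemma, proved in Appendix D, shows that there are nevertheless few possibilities for them.

**Lemma 2 (Few local configurations).** Given $x\in\mathcal D$ and $\Delta\ge1$, one can compute in time $n^{O(\Delta)}$ a list $\mathcal L(x)$ of families of subsets of $\mathcal D$ that contains $\mathcal A(x)$ for every fair clustering of depth at most $\Delta$.

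We keep a family in $\mathcal L(x)$ only if its sets are pairwise disjoint, all their spans contain $x$, and one of the sets contains $x$. We call $\mathcal A\in\mathcal L(x_j)$ and $\mathcal A'\in\mathcal L(x_{j+1})$ *compatible* if

1. $\{C\in\mathcal A: b(C)>x_j\}=\{C\in\mathcal A': a(C)<x_{j+1}\}$, and
2. inequality (1) holds for all distinct $C,C'\in\mathcal A\cup\mathcal A'$ and all points of $C$.

A *chain* is a sequence $\mathcal A_j\in\mathcal L(x_j)$, $j\in[n]$, in which consecutive families are compatible. Every fair clustering of depth at most $\Delta$ gives a chain. Appendix D proves the following converse.

**Lemma 3 (Chains are fair clusterings).** The sets that occur in a chain form a fair clustering of $\mathcal D$.

Our DP has states $(j,\mathcal A_j,i)$, where $i$ counts the clusters that begin at or before $x_j$. Transitions connect compatible families. When $x_j$ is the first point of its cluster $C$, we increase $i$ by one and charge $\big||C|-t_i\big|^p$. By Lemma 1, this compares $C$ with the correct target. A cheapest chain ending with $i=k$ is then an optimal fair clustering, provided that some optimal clustering has depth at most $\Delta$. For $p=\infty$, we use the maximum of the charges $\big||C|-t_i\big|$ in place of the sum.

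Choosing $\Delta$ according to Theorem 3 gives our main positive result. Running times count arithmetic operations and evaluations of charges.

**Theorem 4 (Subexponential DP solves (2)).** Problem (2) can be solved in time $n^{O(\min\{k,\sqrt n\})}$. The decision problem of Theorem 1 can be solved in time $n^{O(\min\{k,\,n/k\})}$.

A state records its clusters in full. The same DP therefore minimizes any sum or maximum of efficiently computable cluster costs, such as the $k$-means cost, over all fair $k$-clusterings.

## 6 Discussion

Fair clustering with prescribed sizes is easy on the line only when contiguity is imposed. Without it, every non-nested pattern occurs, and the problem is NP-hard. Under ETH, our algorithm is optimal up to a logarithmic factor in the exponent.

Several questions remain. Can that logarithmic factor be removed? Can (2) be solved in time $f(k)\,n^{O(1)}$ for some function $f$? Finally, our constructions use carefully placed piles of nearly equal values. How much can non-contiguous clusters help on random or real data?

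# Appendix

## A A Construction of Overlapping Fair Clusters

A *pile* is a set of copies of one integer. Let $S\ge4$ be an integer, and let $Q=\{q_1<\dots<q_r\}\subseteq[S-1]$ with $r\ge2$. We call the elements of $Q$ *sites*, and we define the reflected sites $q_0=-q_1$ and $q_{r+1}=2S-q_r$.

Let $P(Q)$ be the multiset that has a pile of size $q_{j+1}-q_{j-1}$ at $q_j$, for each $j\in[r]$. This size is twice the length of the Voronoi cell of $q_j$ in $[0,S]$, so $|P(Q)|=2S$. Put

$$\rho(Q)=q_1^2+(S-q_r)^2,\qquad g_Q(x)=2(x-q_j)(q_{j+1}-x)\quad\text{for }x\in[q_j,q_{j+1}],\ 0\le j\le r.$$

**Lemma 4 (Distance sums of $P(Q)$).** For $x\in[0,S]$,

$$T_{P(Q)}(x)=x^2+(S-x)^2-\rho(Q)+g_Q(x).$$

*Proof.* The first $j$ piles contain $q_j+q_{j+1}$ points. Hence the left side has slope $2(q_j+q_{j+1})-2S$ on $(q_j,q_{j+1})$, and so does the right side. Both sides are continuous, so they differ by a constant. For each side, the values at $q_1$ and $q_r$ add up to $2S(q_r-q_1)$. Thus the constant is zero. ∎

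The term $g_Q$ vanishes on $Q$ and is positive elsewhere in $[0,S]$. So among disjoint site sets with the same value of $\rho$, each has the smallest distance sum at its own sites.

To obtain distinct points, we *spread* a pile of size $\mu\le2S$ at $q$ into the points $q+jS^{-3}$, $0\le j<\mu$. For clusters of size $2S$, inequality (1) reads

$$T_{C'}(x)-T_C(x)\ge \frac{T_{C'}(x)}{2S}.\tag{3}$$

**Lemma 5 (A sufficient margin).** Let $C_1,\dots,C_k$ be multisets of size $2S$ with pairwise disjoint supports in $[S-1]$. Suppose that

$$T_{C_i}(q)-T_{C_j}(q)\ge2S\qquad\text{for all }i\ne j\text{ and }q\in C_j.\tag{4}$$

Then (1) holds strictly, both before and after spreading.

*Proof.* The right side of (3) is at most $S$. Spreading changes each distance by less than $2/S^2$, and hence it changes the left side of (3) by less than $8/S<S$. ∎

## B Proof of Theorem 1

Membership in NP is clear. We reduce from positive 1-in-3-SAT (Schaefer, 1978), whose clauses $E(x,y,z)$ require exactly one of three variables to be true. We allow a variable to be repeated within a clause.

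The standard reduction from 3-SAT has linear size. A clause $x\vee y\vee z$ becomes $E(\neg x,u_1,u_2)\wedge E(u_2,y,u_3)\wedge E(u_3,u_4,\neg z)$ with new variables $u_i$. A negated variable $\neg x$ is then replaced by a new variable $\bar x$ with $E(x,\bar x,f)$, where $f$ is forced to be false by $E(f,f,t)$. It therefore suffices to map an instance $\Phi$ with $h$ clauses to an equivalent data set with $O(h^2)$ points.

### B.1 An Allocation Problem

We build a multigraph with edge weights $\omega_e\in\{1,2\}$ and vertex demands.

- A variable with $r$ occurrences gets a cycle of $2r$ vertices, alternately called positive and negative. The cycle edges have weight 1, and the cycle vertices have demand 2.
- A clause $K$ gets a vertex $K^+$ of demand 2 and a vertex $K^-$ of demand 4.
- For each occurrence of a variable in $K$, we join a positive vertex of its cycle to $K^+$ and a negative one to $K^-$, by edges of weight 2. Each cycle vertex is used once.

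The total weight and the total demand are both $18h$. An *allocation* gives every edge to one of its endpoints so that every vertex receives exactly its demand.

In an allocation, a cycle vertex takes either both of its cycle edges or its edge of weight 2. These two choices must alternate around the cycle. Call a variable true if its positive vertices take the cycle edges. Then $K^+$ receives one edge for each true occurrence in $K$, and $K^-$ receives one for each false occurrence. So an allocation exists if and only if $\Phi$ is satisfiable.

Next, replace each edge of weight $\omega$ by a path of five edges of weight $\omega$, whose inner vertices have demand $\omega$. Exactly one of the two original endpoints then receives an edge of the path, and either choice is possible. This preserves the existence of an allocation, as well as the equality of total weight and total demand. The resulting graph $G$ is simple and has $k=\Theta(h)$ vertices.

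We color the edges of $G$ properly with colors $1,2,3$. At each original vertex, we give the three incident edges different colors, using color 1 for the edge of weight 2 at a cycle vertex. The middle edge of each path gets color 2. Its second and fourth edges each get a color not used by their two neighbors.

The edges of color 2 form a matching that meets every cycle, so the other edges form vertex-disjoint paths. We can therefore number the vertices by $[k]$ and choose a permutation $\pi$ of $[k]$ such that

- $|u-v|=1$ for every edge $\{u,v\}$ of color 1 or 3, and
- $|\pi(u)-\pi(v)|=1$ for every edge $\{u,v\}$ of color 2.

Let $(z_1,z_2,z_3)=(4,11,18)$, and write $z(e)=z_c$ if $e$ has color $c$. An *option* of a vertex $v$ is a set $A$ of incident edges whose weight equals the demand of $v$. For an edge $e$ at $v$, define

$$\kappa(A,e)=\sum_{f\in A}\omega_f\,|z(e)-z(f)|,\qquad \theta(v,e)=\max\{\kappa(A,e): A\text{ is an option of }v,\ e\in A\}.$$

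We claim that

$$\kappa(A,e)\ge\theta(v,e)+7\qquad\text{for every option }A\text{ of }v\text{ with }e\notin A.\tag{5}$$

There are three cases.

- At inner path vertices and at $K^+$, the options are single edges. So $\theta=0$ and $\kappa\ge7$.
- At $K^-$, let $\delta,\delta'\ge7$ be the values of $|z(e)-z(f)|$ for the other two edges $f$. Then $\theta=2\max\{\delta,\delta'\}$ and $\kappa=2(\delta+\delta')$.
- At a cycle vertex, $(\theta,\kappa)$ equals $(0,21)$, $(7,14)$ or $(7,28)$ when $e$ has color 1, 2 or 3, respectively.

### B.2 The Data Set

Let $\Lambda$ be a sufficiently large integer constant. Until the last paragraph of this appendix, constants in $O(\cdot)$ do not depend on $\Lambda$. Put $N=\Lambda^3k$ and $S=20N$. Vertex $i$ gets the sites $Q_i=\{s_1(i),s_2(i),s_3(i)\}$, where

$$s_1(i)=4N+\Lambda i,\qquad s_2(i)=11N+\Lambda\pi(i),\qquad s_3(i)=S-\Big\lfloor\sqrt{20N^2-s_1(i)^2}\Big\rfloor.$$

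Then $\rho(Q_i)=20N^2+O(N)$. The function $y\mapsto S-\sqrt{20N^2-y^2}$ equals $18N$ at $y=4N$, and its derivative lies in $[2,2.1]$ on $[4N,4N+\Lambda k]$. Hence

$$2\Lambda-1\le s_3(i+1)-s_3(i)\le3\Lambda.\tag{6}$$

So all sites $s_c(i)$ lie in the interval $[z_cN,\ z_cN+3\Lambda k]$, which we call *zone $c$*. Consecutive sites in a zone are between $\Lambda$ and $3\Lambda$ apart.

**Large piles.** Let $B_i$ be obtained from $P(Q_i)$ by removing 20 points from the middle pile for each unit of demand of $i$. The three piles of $B_i$ have sizes $15N$, $14N$ and $11N$, up to errors $O(\Lambda k)$. By Lemma 4, every multiset $C$ that consists of $B_i$ and $O(1)$ further points of $[0,S]$ satisfies

$$T_C(x)=x^2+(S-x)^2-20N^2+g_{Q_i}(x)+O(N)\qquad\text{on }[0,S].\tag{7}$$

For $x$ in zone $c$, we have $g_{Q_i}(x)=2|x-s_c(i)|\,r_i$. Here $r_i\ge3N$ is the distance from $x$ to the next site or reflected site of $Q_i$ in the direction away from $s_c(i)$. If $s_c(i)$ and $s_c(j)$ lie on the same side of $x$, then $|r_i-r_j|\le3\Lambda k$.

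Now suppose that $i\ne j$, that $s_c(j)$ equals $x$ or lies between $s_c(i)$ and $x$, and that $|x-s_c(j)|\le3\Lambda$. Then

$$g_{Q_i}(x)-g_{Q_j}(x)\ge2\Lambda\cdot3N-2\cdot3\Lambda\cdot3\Lambda k\ge5\Lambda N.\tag{8}$$

**Small piles.** Let $e=\{u,v\}$ have color $c$. The sites $s_c(u)$ and $s_c(v)$ are consecutive in zone $c$. Consider

$$F_e(x)=\big[T_{B_u}(x)+20N\theta(u,e)\big]-\big[T_{B_v}(x)+20N\theta(v,e)\big].$$

By (7) and (8), $F_e(s_c(u))\le-4\Lambda N$ and $F_e(s_c(v))\ge4\Lambda N$. Moreover, $F_e$ is $80N$-Lipschitz. So there is an integer $y_e$ strictly between the two sites with

$$|F_e(y_e)|\le40N.\tag{9}$$

We place a pile of $20\omega_e$ points at $y_e$. Different edges use different gaps between sites.

The data set $\mathcal D$ consists of all large and small piles, spread as in Appendix A. Since total weight equals total demand, it has $n=2Sk=40\Lambda^3k^2$ points.

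### B.3 Correctness

**Allocation ⇒ fair clustering with equal sizes.** Let $C_i$ consist of $B_i$ and the piles of the edges allocated to $i$. Then $|C_i|=2S$. We verify (4) before spreading. At the large piles, it follows from (7) and (8).

Consider an edge $e=\{u,v\}$ of color $c$ that is allocated to $u$. For all edges $f$ we have $|y_e-y_f|=N|z(e)-z(f)|+O(\Lambda k)$. The definition of $\theta$ and (5) therefore give

$$\begin{aligned}T_{C_u}(y_e)&\le T_{B_u}(y_e)+20N\theta(u,e)+O(\Lambda k),\\ T_{C_v}(y_e)&\ge T_{B_v}(y_e)+20N\big(\theta(v,e)+7\big)-O(\Lambda k).\end{aligned}$$

With (9), we get $T_{C_v}(y_e)-T_{C_u}(y_e)\ge100N-O(\Lambda k)\ge2S$.

For $i\notin\{u,v\}$, there is $j\in\{u,v\}$ such that $s_c(j)$ lies between $s_c(i)$ and $y_e$. By (7) and (8), $T_{C_i}(y_e)\ge T_{C_j}(y_e)+2S\ge T_{C_u}(y_e)+2S$. Lemma 5 now shows that the clustering is fair.

**Fair clustering with equal sizes ⇒ allocation.** Consider any fair clustering of $\mathcal D$ into $k$ clusters of size $2S=40N$.

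*Claim 1: No pile is split.*

Let $x\in C$ and $C'\ne C$. A pile has at most $16N$ points, and different piles are at least $1/2$ apart. Hence $T_{C'}(x)\ge12N$, and (3) gives $T_{C'}(x)-T_C(x)\ge0.3$. The function $T_{C'}-T_C$ is $4S$-Lipschitz, so it varies by at most $8/S<0.3$ on the pile of $x$. It is thus positive on the whole pile. By (3), no point of that pile belongs to $C'$.

*Claim 2: Every cluster has exactly one large pile in each zone.*

A cluster has room for at most three large piles, and the small piles contain $O(k)$ points in total. If a cluster has $\alpha_c$ large piles in zone $c$, then

$$|15\alpha_1+14\alpha_2+11\alpha_3-40|=O(\Lambda k/N)<1.$$

The only solution in non-negative integers is $\alpha_1=\alpha_2=\alpha_3=1$.

*Claim 3: Every small pile is in the same cluster as one of the two large piles next to it.*

Suppose not, and let $C$ be the cluster of the small pile at $y_e$. Assume that the large pile of $C$ in this zone lies to the left of $y_e$; the other case is symmetric. Let $y$ be the last point of the large pile immediately to the left of $y_e$, and let $C'\ne C$ be its cluster.

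Put $F=T_C-T_{C'}$. By (3), $F(y)\ge0$. The cluster $C'$ has at least $24N$ points in the other two zones, each at distance at least $6N$ from $y_e$. So (3) also gives $F(y_e)\le-N$.

The slope of $F$ at a position is twice the difference between the numbers of points of $C$ and of $C'$ to its left. Throughout $(y,y_e)$, the two clusters have large piles from the same zones to the left, so this slope is $O(\Lambda k)$. As $y_e-y\le3\Lambda$, we obtain $F(y)-F(y_e)=O(\Lambda^2k)<N$. This is a contradiction.

*Claim 4: The three piles of $B_i$ lie in one cluster.*

By Claims 1–3, the points of a cluster within one zone are consecutive in $\mathcal D$. Thus the clusters begin in the order of their sites in zone 1, and they end in the order of their sites in zone 3. Both $s_1$ and $s_3$ are increasing. By Lemma 1, the cluster containing $s_1(i)$ therefore contains $s_3(i)$.

Suppose that its middle pile is the one at $s_2(j)$. By Claim 3, it has $O(1)$ points from small piles, so its size is

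$$2S+\big(s_3(j)-s_1(j)\big)-\big(s_3(i)-s_1(i)\big)+O(1).$$

By (6), $s_3-s_1$ increases by at least $\Lambda-1$ from one vertex to the next. Since the size is $2S$, we must have $j=i$.

By Claims 3 and 4, the pile of each edge lies in the cluster of one of its endpoints. All clusters have size $2S$, so every vertex receives exactly its demand. This is an allocation.

Finally, the construction takes polynomial time, and $n=O(h^2)$ because $\Lambda$ is fixed. Multiplying all points by $S^3$ gives distinct integers of size at most $S^4\le n^4$. ∎

## C Proofs of Theorem 2, Proposition 1 and Theorem 3

The first two proofs use the following consequence of Lemma 4.

**Lemma 6 (Equal offsets imply fairness).** Let $Y_1,\dots,Y_k\subseteq(0,1)$ be pairwise disjoint finite sets with at least two elements each. Suppose that $(\min Y_i)^2+(1-\max Y_i)^2$ does not depend on $i$. Put $Q_i=\{\lfloor Sy\rfloor:y\in Y_i\}$. Then the multisets $P(Q_i)$ satisfy (4) for all sufficiently large $S$.

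*Proof.* The values $\rho(Q_i)$ differ by $O(S)$. For $q\in Q_j$ and $i\ne j$, we have $g_{Q_j}(q)=0$ and $g_{Q_i}(q)\ge2\operatorname{dist}(q,Q_i)^2=\Omega(S^2)$. The claim follows from Lemma 4. ∎

**Proof of Theorem 2.** Necessity is Lemma 1. For sufficiency, write every letter of the word twice in a row, and call the result $w_1\cdots w_L$.

For $1/4<R<1/2$, let $\varphi(y)=1-\sqrt{R-y^2}$ on $[0,\sqrt R]$. This function is strictly increasing. It satisfies $\varphi(y)>y$, because $y^2+(1-y)^2\ge1/2>R$. As $R\to1/2$, each fixed iterate $\varphi^j(1/2)$ tends to $1/2$. We can thus fix $R$ such that the first $L$ iterates are defined and smaller than $\sqrt R$.

We choose positions $1/2=y_1<\dots<y_L$ for the letters one at a time. A letter is *open* if its first occurrence has been placed and its last has not. The *deadline* of an open letter is $\varphi(y)$, where $y$ is the position of its first occurrence. We maintain the invariant that, after placing $y_j$, all deadlines lie in $(y_j,\varphi(y_j)]$.

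- If $w_{j+1}$ is a last occurrence, then by assumption it is the open letter that was opened first. It has the strictly smallest deadline, and we let $y_{j+1}$ be that deadline.
- Otherwise, we choose $y_{j+1}\in(y_j,\varphi(y_j))$ smaller than all current deadlines.

Both steps preserve the invariant. Both also give $y_{j+1}\le\varphi(y_j)$, so all positions stay in the domain of $\varphi$.

The sets $Y_i=\{y_j:w_j=i\}$ satisfy $\max Y_i=\varphi(\min Y_i)$, and hence $(\min Y_i)^2+(1-\max Y_i)^2=R$. Lemmas 6 and 5 give a fair clustering with the required pattern and with all clusters of size $2S$. ∎

**Proof of Proposition 1.** For small $\delta>0$, choose $0<a_1<\dots<a_k<\delta$. Choose pairwise disjoint finite sets $Y_i$ with minimum $a_i$ and maximum $1-\sqrt{\delta^2-a_i^2}$, such that every point of $[0,1]$ is within $\delta$ of $Y_i$. Apply Lemma 6 with $S\ge1/\delta$, and multiply all pile sizes of $P(Q_i)$ by $\mu_i$.

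This leaves the functions $U$ unchanged and can only increase the factors $1-1/|C|$. So (1) remains strict, and it still holds after a sufficiently small perturbation that makes the points distinct. We obtain a fair clustering with the required proportions.

Rescale the data by $1/S$. Pile sizes are proportional to lengths of Voronoi cells, so the empirical distribution converges weakly to the uniform distribution on $[0,1]$ as $\delta\to0$.

For each $\delta$, take any contiguous fair $k$-clustering, with means $m_1<\dots<m_k$. By (1) at the boundary points, $\zeta_i=(m_i+m_{i+1})/2$ separates the $i$-th cluster from the next. Put $\zeta_0=0$ and $\zeta_k=1$, and consider any sequence $\delta\to0$ along which each $\zeta_i$ converges to a limit $\zeta_i^*$. Then

$$m_i\to(\zeta^*_{i-1}+\zeta^*_i)/2.$$

This follows from weak convergence if the two limits differ, and from $m_i\in[\zeta_{i-1},\zeta_i]$ if they coincide. Hence $2\zeta_i^*=\zeta_{i-1}^*+\zeta_{i+1}^*$ for $0<i<k$, which forces $\zeta_i^*=i/k$. By compactness, the proportion of points in each cluster tends to $1/k$, however the contiguous fair clusterings were chosen. ∎

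**Proof of Theorem 3.** We may assume $d\ge3$. Write $a_i,b_i,m_i,\ell_i$ for the parameters of $C_i$, and let $1<i<d$. Inequality (1) at $a_i$ against $C_{i+1}$, and at $b_i$ against $C_{i-1}$, gives

$$m_{i+1}-m_i\ge\frac{m_i-a_i}{|C_i|},\qquad m_i-m_{i-1}\ge\frac{b_i-m_i}{|C_i|}.$$

Hence $m_{i+1}-m_{i-1}\ge\ell_i/|C_i|$.

By Lemma 1, the intersection of the spans is $[a_d,b_1]$. Inequality (1) at its two endpoints gives

$$m_d-a_d\le U_{C_i}(a_d)\le\ell_i,\qquad b_1-m_1\le U_{C_i}(b_1)\le\ell_i.$$

Since $a_d\le b_1$, it follows that $m_d-m_1\le2\ell_i$. Therefore

$$2(m_d-m_1)\ge\sum_{i=2}^{d-1}(m_{i+1}-m_{i-1})\ge\frac{m_d-m_1}2\sum_{i=2}^{d-1}\frac1{|C_i|}.$$

Dividing by $m_d-m_1>0$ proves the inequality and the bound $d\le4s+2$. The Cauchy–Schwarz inequality gives $(d-2)^2\le4n$.

For the lower bound, apply Appendix B to satisfiable formulas. The resulting fair clusterings have $n=40\Lambda^3k^2$ points, and all $k$ spans contain the point $10N$. ∎

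## D Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Fix a fair clustering of depth at most $\Delta$. If $\{x\}$ is a cluster, then $\mathcal A(x)=\{\{x\}\}$ by Lemma 1, and we put this family on the list. Otherwise, let $J$ be the union of the spans of the clusters in $\mathcal A(x)$. It is an interval of length $\lambda>0$. Let $\mathcal B$ be the family of all clusters that have a point in $J$.

*There are few such clusters.* The span of each $B\in\mathcal B$ contains $x$ or an endpoint of $J$, since otherwise it would be nested in the span of a member of $\mathcal A(x)$. Hence $|\mathcal B|\le3\Delta$.

*Their lengths are comparable.* If the spans of two clusters $C\ne C'$ meet, then by Lemma 1 some $y\in C$ lies in the span of $C'$. Thus

$$\ell(C)/n\le U_C(y)\le U_{C'}(y)\le\ell(C').$$

Some member of $\mathcal A(x)$ has length at least $\lambda/2$, and none has length above $\lambda$. Applying the last inequality at most twice gives

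$$\frac{\lambda}{2n^2}\le\ell(B)\le n\lambda\qquad\text{for all }B\in\mathcal B.$$

In particular, $0\le U_B(\min J)\le(n+1)\lambda$. Moreover, for distinct $B,B'\in\mathcal B$ and $y\in B$, inequality (1) gives

$$U_{B'}(y)-U_B(y)\ge\frac{U_{B'}(y)}{n}\ge\frac{\ell(B')}{n^2}\ge\frac\lambda{2n^4}.\tag{10}$$

*They can be recovered from a short description.* We guess the two endpoints of $J$, which are data points, and the number $|\mathcal B|$. For each $B\in\mathcal B$, we also guess

- its size and its number of points to the left of $J$,
- whether it belongs to $\mathcal A(x)$, and
- the value $U_B(\min J)$, rounded down to a multiple of $\lambda/(5n^4)$.

There are $n^{O(\Delta)}$ guesses in total. For each guess, we go through the data points of $J$ from left to right while maintaining an estimate of every $U_B$. Each point is assigned to a cluster with the smallest estimate. Between consecutive points, we update the estimate for $B$ with slope $2\nu_B/|B|-1$. Here $\nu_B$ counts the points of $B$ to the left of $J$ and those assigned to $B$ so far.

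Suppose that the guess is correct and that all assignments so far are correct. Then the slopes are exact, so every estimate still has error at most $\lambda/(5n^4)$. By (10), the next assignment is correct as well. By induction, we recover $B\cap J$ for all $B\in\mathcal B$. The members of $\mathcal A(x)$ lie inside $J$, so they are recovered completely. We put the family obtained from each guess on the list. ∎

**Proof of Lemma 3.** By the first compatibility condition, a set that occurs in the chain belongs to exactly those $\mathcal A_j$ for which $x_j$ lies in its span. Each $\mathcal A_j$ has exactly one set containing $x_j$. So the sets of the chain partition $\mathcal D$.

Fix a cluster $C$, a point $x\in C$ and a cluster $C'\ne C$. If $x$ lies in the span of $C'$, then $C$ and $C'$ belong to a common family, and the second compatibility condition gives (1).

Otherwise, by symmetry, assume $x<a(C')$. We use induction on $a(C')$. Write $a(C')=x_{j+1}$, and let $B$ be the cluster of $x_j\ge x$. Since $B\in\mathcal A_j$ and $C'\in\mathcal A_{j+1}$, inequality (1) holds for every point of $B$ against $C'$. If $B=C$, we are done. If $B\ne C$, then

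$$U_{C'}(x)=U_{C'}(x_j)+(x_j-x)\ge U_B(x_j)+(x_j-x)\ge U_B(x).$$

Either $x$ lies in the span of $B$, or $x<a(B)<a(C')$. In both cases we already know that (1) holds for $x$ against $B$. Hence it also holds against $C'$. ∎
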